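# Sparse projections onto the simplex: a short proof with no exceptional set

Claude

*Autonomous unpublished manuscript*

## Abstract

Kyrillidis, Becker and Cevher proposed two algorithms for projecting a vector onto the $s$-sparse vectors with coordinate sum $\lambda$, one with and one without a nonnegativity constraint. They showed that the first is exact and that the second is exact for all $\lambda$ outside a set of finite measure. They conjectured that the second is always exact. We give a short, self-contained proof of both theorems that also proves the conjecture. After a translation, the projection error is a sum of two terms, and we show that an optimal support cannot improve on the algorithm's support in either one. The argument computes no breakpoints, estimates no errors, and allows repeated entries. We also give a short proof for the greedy algorithm in the published version of their paper.

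## 1 Introduction

Portfolio weights and mixture proportions have a prescribed sum, and one often wants few of them to be nonzero. An $\ell_1$ penalty cannot achieve this on the *standard simplex* $\Delta_\lambda^+=\{\beta\in\mathbb R^p:\beta\ge0,\ \sum_i\beta_i=\lambda\}$, where that norm is constant. An alternative is to impose sparsity directly and run a projected gradient method. This requires sparse projections onto $\Delta_\lambda^+$ or, if negative weights are allowed, onto the *general simplex* $\Delta_\lambda=\{\beta\in\mathbb R^p:\sum_i\beta_i=\lambda\}$.

Kyrillidis, Becker and Cevher [1] gave a projector for each set. The first, GSSP, keeps the $s$ largest entries of the input. The second, RSSP, adds a constant to the input and hard-thresholds, choosing the constant that brings the surviving sum closest to $\lambda$.

The difficulty lies with RSSP, because the surviving sum has jumps and may skip $\lambda$. The analysis in [1] assumes distinct entries, locates the jumps, proves exactness when $\lambda$ is hit, and bounds the loss when it is missed. The published version [2] replaces RSSP with a greedy method, GSHP. Its proof combines a telescoping identity, an exchange argument with three cases, and a reduction to $\lambda=0$.

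**Contributions:**

1. We prove that RSSP is exact for every input and every $\lambda$ (Theorem 2). This contains [1, Theorem 2] and settles the conjecture stated with it. One chain of inequalities replaces both the analysis of the jumps and the approximation bound.
2. We obtain the exactness of GSSP (Theorem 1) from a packing step that the RSSP proof needs anyway.
3. We reprove the exactness of GSHP (Theorem 3) from the monotonicity of one explicit function. Theorems 1 and 2 do not depend on this part.

The closest works are [1, 2] and that of Beck and Hallak [3]. The latter show that, for permutation-invariant convex constraints, some optimal support consists of the $k$ largest and $s-k$ smallest entries. One can therefore project by comparing $s+1$ candidates, but this does not show that RSSP picks the best one. Eberhard and Roshchina [4] study such reductions through reflection groups. Our Lemma 1 is this known reduction, a special case of the rearrangement inequality [5, Theorem 368], with a direct proof.

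For GSSP, the exchange proof in [2] is already short. Ours makes all the exchanges at once, so that ties and small supports need no separate treatment. That gain is modest, and the main simplification concerns the general simplex.

Hou, Tang, Toh and Wang [6] rederive the projection onto the sparse standard simplex by Lagrangian duality. On the general simplex a duality gap can occur (see §5), so multipliers alone cannot give Theorem 2. Formula (1), the monotonicity in Lemma 2 and the translation invariance in §4.2 all appear in [1], and we reprove them here. The new step is the comparison that finishes Theorem 2. We know of no earlier proof of the conjecture.

**Notation:** Fix $w\in\mathbb R^p$ and $1\le s<p$; for $s=p$ there is no support to select. Label the coordinates so that $w_1\ge\dots\ge w_p$. Norms are Euclidean, $\mathbf 1$ is the all-ones vector, and $\Sigma_s$ is the set of vectors with at most $s$ nonzero entries. An *$s$-set* is a subset of $\{1,\dots,p\}$ of size $s$. The vector $w_S$ equals $w$ on $S$ and zero elsewhere, and $r(S)=\sum_{i\in S}w_i$. Finally, put $m=p-s$ and
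$$S_k=\{1,\dots,k\}\cup\{k+m+1,\dots,p\},\qquad 0\le k\le s .$$
Thus $S_k$ indexes the $k$ largest and the $s-k$ smallest entries of $w$.

## 2 Preliminaries

**Problem statement:** We consider the two problems of [1].

**Problem 1.** *For $\lambda\ge0$, minimize $\|\beta-w\|$ over $\beta\in\Sigma_s\cap\Delta_\lambda^+$.*

**Problem 2.** *For $\lambda\in\mathbb R$, minimize $\|\beta-w\|$ over $\beta\in\Sigma_s\cap\Delta_\lambda$.*

**Projections:** Hard thresholding keeps $s$ entries of largest magnitude. We name its possible supports.

**Definition 1.** *An $s$-set $S$ is* selected at $t\in\mathbb R$ *if $|w_i+t|\ge|w_j+t|$ for all $i\in S$ and $j\notin S$. Equivalently, $S$ maximizes $\|(w+t\mathbf 1)_S\|$ among $s$-sets.*

The thresholded vector $(w+t\mathbf 1)_S$ has coordinate sum $r(S)+st$.

**A reformulation:** Let $\beta\in\Delta_\lambda$ be supported in an $s$-set $S$. The $s$ numbers $\beta_i-w_i$, $i\in S$, add up to $\lambda-r(S)$, and their sum of squares is least when they are equal. Hence the least value of $\|\beta-w\|^2$ for this support is
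$$D(S)=\|w_{S^c}\|^2+\frac{(r(S)-\lambda)^2}{s}.\tag{1}$$
Problem 2 amounts to minimizing $D$ over $s$-sets.

## 3 The sparse projectors

Both algorithms of [1] choose a support and then solve a convex problem on it.

> **Algorithm 1: Greedy selector and simplex projector (GSSP)**
>
> 1. Let $S=\{1,\dots,s\}$.
> 2. Return the point nearest to $w$ among the points of $\Delta_\lambda^+$ supported in $S$.

Entries are ranked here by signed value. Every way of breaking ties corresponds to a sorted labeling of $w$.

> **Algorithm 2: Relaxed selector and simplex projector (RSSP)**
>
> 1. Among pairs $(t,S)$ with $S$ selected at $t$, choose any that minimizes $|r(S)+st-\lambda|$.
> 2. Return the point nearest to $w$ among the points of $\Delta_\lambda$ supported in $S$.

In [1], the vector $w+t\mathbf 1$ arises as the projection of $w$ onto a hyperplane parallel to $\Delta_\lambda$. The sum $r(S)+st$ is the function $C$ of that paper. It is multivalued at its jumps, which is why step 1 ranges over pairs. The minimum exists because each of the finitely many $S$ is selected on a closed set of $t$, and the objective is continuous and tends to infinity with $|t|$.

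## 4 Main results

### 4.1 Sparse projection onto the standard simplex

**Theorem 1.** *The output of Algorithm 1 is a solution of Problem 1.*

We state the only ingredient for vectors of arbitrary sign, so that it serves both problems.

**Lemma 1 (Packing).** *If $\beta\in\Sigma_s$ has exactly $n$ negative entries, then some permutation $\beta'$ of $\beta$ is supported in $S_{s-n}$ and satisfies $\|\beta'-w\|\le\|\beta-w\|$.*

*Proof.* Pack the positive entries of $\beta$ into the first positions and the negative entries into the last, keeping the order within each group. The result $\beta'$ is supported in $S_{s-n}$. No positive entry moves right and no negative entry moves left. Since $w$ is sorted, $\langle\beta',w\rangle\ge\langle\beta,w\rangle$ term by term. As $\|\beta'\|=\|\beta\|$, the claim follows. ∎

*Proof of Theorem 1.* By Lemma 1 with $n=0$, every feasible point can be replaced by one supported in $\{1,\dots,s\}$ that is at least as close to $w$. Algorithm 1 returns the closest of these. ∎

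**Remark 1.** The proof is unchanged if $\sum_i\beta_i=\lambda$ is relaxed to $\sum_i\beta_i\le\lambda$, which covers [1, Remark 4].

### 4.2 Sparse projection onto the general simplex

**Theorem 2.** *For every $w\in\mathbb R^p$ and every $\lambda\in\mathbb R$, every output of Algorithm 2 is a solution of Problem 2.*

We need one more fact, proved by the standard comparison of two optimality conditions.

**Lemma 2 (Monotonicity).** *If $S$ is selected at $t$ and $T$ is selected at $u>t$, then $r(S)\le r(T)$.*

*Proof.* The function $x\mapsto\|(w+x\mathbf 1)_T\|^2-\|(w+x\mathbf 1)_S\|^2$ is affine with slope $2(r(T)-r(S))$. It is nonpositive at $t$ and nonnegative at $u$. ∎

*Proof of Theorem 2.* Let $(t,S)$ be the pair chosen in step 1. Replacing $w$ by $w+t\mathbf 1$ only reparametrizes step 1, and it changes $\|\beta-w\|^2$ by a constant on $\Delta_\lambda$. We may therefore assume $t=0$. The minimum in step 1 is then $\rho=|r(S)-\lambda|$.

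By Lemma 1, some $T=S_k$ minimizes $D$. This set is selected at $u=-(w_{k+1}+w_{k+m})/2$. Indeed, after this shift the omitted entries span an interval $[-h,h]$, and every other entry is at least $h$ or at most $-h$.

Suppose that $D(T)<D(S)$. Since $S$ is selected at $0$, it minimizes the first term of (1). So $T$ must be better in the second term:
$$|r(T)-\lambda|<\rho .$$
In particular $u\ne0$, by the minimality of $\rho$. Choose $x$ strictly between $0$ and $u$, so close to $0$ that $|r(T)+sx-\lambda|<\rho$. Let $R$ be selected at $x$. If $u>0$, Lemma 2 gives $r(S)\le r(R)\le r(T)$, and hence
$$\lambda-\rho\ \le\ r(S)\ <\ r(R)+sx\ \le\ r(T)+sx\ <\ \lambda+\rho .$$
If $u<0$, the same chain holds with the inequalities reversed and $\lambda-\rho$ and $\lambda+\rho$ interchanged. In both cases $|r(R)+sx-\lambda|<\rho$, contradicting the minimality of $\rho$. ∎

**Remark 2.** Theorem 2 of [1] asserts exactness outside a set $\Lambda$ of finite measure. On $\Lambda$ it gives a guarantee of the form $F(S)\ge(1-\epsilon)\max F$, where $F=\|w\|^2-D$. Our theorem allows $\Lambda=\emptyset$ and gives $F(S)=\max F$ for every $\lambda$. Both theorems of [1] are now proved.

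### 4.3 Greedy projection onto the general simplex

For completeness, we also treat the algorithm of [2].

> **Algorithm 3: Greedy selector and hyperplane projector (GSHP)**
>
> 1. Start with $A=\{1\}$ if $\lambda\ge0$, and with $A=\{p\}$ otherwise.
> 2. While $|A|<s$, add an index $l\notin A$ that maximizes $|w_l-c|$, where $c=(r(A)-\lambda)/|A|$.
> 3. Return the point nearest to $w$ among the points of $\Delta_\lambda$ supported in $A$.

For $\lambda=0$, the starting index is the one used in the proof in [2].

**Theorem 3.** *Every output of Algorithm 3 is a solution of Problem 2.*

*Proof.* For an interval of indices $[i,j]$ with $1\le i\le j\le p$, put
$$\mu(i,j)=\sum_{l\notin[i,j]}\Bigl(w_l-\frac{w_i+w_j}{2}\Bigr).$$
Raising $i$ by one decreases no term and adds a nonnegative term. Lowering $j$ by one increases no term and adds a nonpositive term. Thus $\mu$ is nondecreasing in each argument.

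For $1\le l\le s$, the set $S_l$ arises from $S_{l-1}$ by replacing $l+m$ with $l$. Factoring the two differences of squares from (1) gives
$$D(S_{l-1})-D(S_l)=\frac2s\,(w_l-w_{l+m})\bigl(\lambda-\mu(l,l+m)\bigr).\tag{2}$$

Each step of the algorithm takes a largest or a smallest remaining entry. After relabeling equal entries, the unused indices therefore always form an interval $[i,j]$. In step 2,
$$\lambda-\mu(i,j)=|A|\Bigl(\frac{w_i+w_j}{2}-c\Bigr).$$
So $i$ is taken only if $\lambda\ge\mu(i,j)$, and $j$ only if $\lambda\le\mu(i,j)$. (If $w_i=w_j$, all remaining entries are equal, and we choose the relabeling to obey this rule.) Step 1 obeys the same rule, since $\mu(1,p)=0$.

Let $S_k$ be the final set. If $l\le k$, then $l$ was taken from an interval $[l,j]$ with $j\ge k+m\ge l+m$. Hence $\lambda\ge\mu(l,j)\ge\mu(l,l+m)$. If $l>k$, then $l+m$ was taken from an interval $[i,l+m]$ with $i\le k+1\le l$. Hence $\lambda\le\mu(i,l+m)\le\mu(l,l+m)$. By (2),
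$$D(S_0)\ge\dots\ge D(S_k)\le\dots\le D(S_s),$$
and Lemma 1 shows that $S_k$ is optimal among all $s$-sets. ∎

## 5 A worked example

We illustrate the case left open in [1]. Take $w=(4,1,0,-3)$ and $s=2$.

| Shift $t$ | Selected set $S$ | Range of $r(S)+2t$ | $D(S)$ |
|---|---|---|---|
| $t\le-2$ | $\{3,4\}$ | $(-\infty,-7]$ | $17+(\lambda+3)^2/2$ |
| $-2\le t\le1$ | $\{1,4\}$ | $[-3,3]$ | $1+(\lambda-1)^2/2$ |
| $t\ge1$ | $\{1,2\}$ | $[7,\infty)$ | $9+(\lambda-5)^2/2$ |

The thresholded sum skips $(-7,-3)$ and $(3,7)$. RSSP switches support at the midpoints $\lambda=\pm5$, which is exactly where adjacent entries in the last column agree.

For $\lambda=4$, RSSP returns $(11/2,0,0,-3/2)$, at squared distance $11/2$ from $w$. The Lagrangian lower bound is
$$\min_{\beta\in\Sigma_s}\Bigl[\|\beta-w\|^2-2t(\mathbf 1^T\beta-\lambda)\Bigr]=\|w\|^2+2t\lambda-\max_{|S|=s}\|(w+t\mathbf 1)_S\|^2 .$$
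By the table, this bound increases for $t<1$ and decreases for $t>1$, and its value at $t=1$ is $5$. So RSSP is exact here although no multiplier certifies it.

## 6 Conclusions

Packing proves the exactness of GSSP at once. On the general simplex, it shows that some optimal support comes from thresholding a translate of $w$. If that support had a smaller error than the one RSSP chooses, a slightly different shift would bring the thresholded sum closer to $\lambda$, which is impossible. RSSP is therefore always exact.
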